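\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Sample Complexity of Spectrally Bounded Neural Networks\\ with Arbitrary Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

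\begin{document}
\maketitle

\begin{abstract}
We study uniform convergence for one-hidden-layer networks whose hidden layer is bounded only in spectral norm. Vardi, Shamir and Srebro showed that the sample complexity grows with the width if the activation has a kink at the origin, and does not if the activation is given by a convergent power series. They asked what happens for other activations. We give one explicit formula which determines the dimension-free sample complexity for every activation, width and accuracy, up to a single logarithmic factor and universal constants in the margin and the norm bound. It yields an exact criterion for width independence, which shows in particular that continuity and a derivative at the single point $0$ are enough. For smooth activations, it replaces an exponential dependence on the spectral norm by the optimal polynomial one. We also prove width-independent bounds for smooth networks of any fixed depth, tight up to logarithmic factors, and remove the logarithmic factors from the known Frobenius norm bound for general Lipschitz activations.
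\end{abstract}

\section{Introduction}

Neural networks often generalize well with far more parameters than training examples. One way to account for this is to bound their sample complexity by the magnitude of the weights rather than their number. Among the usual measures of magnitude, the spectral norm is the least restrictive: it only limits how much a layer can stretch its input. It is therefore natural to ask when this constraint alone guarantees generalization, and at what rate.

We consider this question mainly for networks of the form
\[
\bx\mapsto \bu^\top\sigma(W\bx),\qquad W\in\reals^{n\times d},\quad \norm{\bu}\le b,\quad \norm{W}\le B,\quad \norm{\bx}\le b_x,
\]
and write $R=Bb_x$. \citet{vss} discovered that the answer depends on the activation $\sigma$. If $\sigma$ has a ReLU-like kink at $0$, then accuracy $\epsilon$ requires $\Omega(n(bR/\epsilon)^2)$ samples, so the width $n$ cannot be avoided. If $\sigma(z)=\sum_{j\ge1}a_jz^j$ on all of $[-R,R]$, then $(b\sum_j|a_j|R^j/\epsilon)^2$ samples suffice at any width. A large gap separates these results. The upper bound is exponential in $R^2$ for the error function, and does not apply to $\tanh$ once $R\ge\pi/2$. Neither result covers a differentiable activation that is not analytic. That paper asks which activations admit width-independent bounds, whether the dependence on the norm can be improved, and what happens at larger depths.

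We address all three questions:
\begin{itemize}
\item In Sec.~\ref{sec:main}, we prove upper and lower bounds which hold for every activation and width, and match up to one logarithmic factor and constant rescalings of the margin and norm. Both are expressed by the same function of the second differences of $\sigma$. As a consequence, spectral norm control gives width-independent guarantees if and only if $\sigma$ is continuous and \emph{asymptotically linear} at $0$. The latter condition is slightly weaker than differentiability at $0$.
\item In Sec.~\ref{sec:smooth}, we show that for every fixed non-linear activation with a bounded Lipschitz derivative, large $R$ and small $\epsilon$, the sample complexity is $\tilde\Theta((bR/\epsilon)^2\min\{n,R^2\})$. With $L$ hidden layers of unrestricted width, spectral norms at most $B$, and $b_x=1$, it is $\tilde\Theta(b^2B^{L(L+3)}/\epsilon^2)$ for each fixed $L$.
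\item In Sec.~\ref{sec:frob}, we remove the $\log^3(m)$ factor from the Frobenius norm bound of \citet{vss}, which makes it tight up to a constant.
\end{itemize}
Sec.~\ref{sec:conc} lists what remains open, and Appendix~\ref{app} contains the proofs.

\subsection*{Related Work}

\textbf{Bounds using stronger norms.} Width-independent bounds under Frobenius norm constraints were obtained by \citet{nts} and \citet{grs} for homogeneous activations, and by \citet{vss} for Lipschitz ones. \citet{dg24} and \citet{ms} treat the Frobenius distance from a fixed initialization, respectively with a logarithmic dependence on the width and with a smoothness assumption. The latter paper also gives an exponential bound for deep networks that needs a Frobenius constraint only on the first layer. Recently, \citet{sh26} obtained a polynomial, width-independent bound for deep networks with both norms constrained. If only spectral norms are constrained, all of these bounds grow with the width, as do those of \citet{bft}, \citet{nbs} and \citet{dg19}.

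\textbf{Bounds using only the spectral norm.} The strongest earlier width-independent results we know of are Theorems 4 and 5 of \citet{vss}. They cover power series with one hidden layer, and monomials $z^k$ at larger depths. Our lower bound develops the idea behind their Theorem 1, that balanced sign patterns cost little in spectral norm and are detected by a non-linearity.

\textbf{Localized Rademacher bounds.} We use the fact that a neuron which is small on most of the sample has small complexity. Inequalities of this type were proved by \citet{rud} and \citet{gr} for powers of linear functions, and by \citet{sst} for smooth non-negative losses. Our Lemma~\ref{lem:local} is a variant of these, and uses the perceptron-based covering technique of \citet{zhang}. Closest in its application is the work of \citet{li}, who bound sparsely activated ReLU networks by combining a normalized single-neuron process with a budget shared among the neurons. Their budget is an assumed bound on the number of active neurons, and their rate depends on the width. Ours comes from the spectral norm.

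\section{Preliminaries}

\textbf{Notation.} Vectors are bold-faced, $[m]=\{1,\ldots,m\}$, and $\log$ is the natural logarithm. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. The letter $c$ denotes a positive universal constant which may change between occurrences. $\tilde\Ocal$ and $\tilde\Theta$ hide factors polylogarithmic in the bound itself.

\textbf{Networks.} An \emph{activation} is any function $\sigma:\reals\to\reals$ that is bounded on bounded sets and has $\sigma(0)=0$. It need not be continuous, and it acts on vectors coordinate-wise. Inputs always lie in $\{\bx\in\reals^d:\norm{\bx}\le b_x\}$. Following the notation of \citet{vss}, let
\[
\Hcal^\sigma_{b,B,n,d}=\{\bx\mapsto\bu^\top\sigma(W\bx):\bu\in\reals^n,\ W\in\reals^{n\times d},\ \norm{\bu}\le b,\ \norm{W}\le B\},
\]
and let $\Fcal^\sigma_{b,B,n,d}$ be the subclass with $\norm{W}_F\le B$.

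\textbf{Fat-shattering and Rademacher complexity.} A class $\Fcal$ \emph{shatters} $\bx_1,\ldots,\bx_m$ \emph{with margin} $\epsilon$ if there is a threshold $s$ such that, for each $\by\in\{0,1\}^m$, some $f\in\Fcal$ has $(2y_i-1)(f(\bx_i)-s)\ge\epsilon$ for all $i$. The largest such $m$ is the fat-shattering dimension at scale $\epsilon$. The Rademacher complexity is
\[
\Rcal_m(\Fcal)=\sup_{\bx_1,\ldots,\bx_m}\E\sup_{f\in\Fcal}\frac1m\sum_{i=1}^m\xi_if(\bx_i),
\]
where the $\xi_i$ are independent uniform signs. Shattering gives lower bounds on the distribution-free sample complexity \citep{ab}, and $\Rcal_m$ gives upper bounds for Lipschitz losses \citep{bm}. Shattering $m$ points with margin $\epsilon$ implies $\Rcal_m\ge\epsilon$. We say that the sample complexity is $\tilde\Theta(N)$ if $\Omega(N)$ points can be shattered with margin $\epsilon$ when $d$ is large, and $\Rcal_m\le\epsilon$ in every dimension once $m$ exceeds $\tilde\Ocal(N)$.

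\section{Second Differences Determine the Sample Complexity}\label{sec:main}

We measure the non-linearity of $\sigma$ on $[-t,t]$ by comparing its increments over intervals of equal length:
\[
\omega(t,\eta)=\sup\big\{|\sigma(p+h)-\sigma(p)-\sigma(q+h)+\sigma(q)|:\ 0\le h\le\eta,\ \ p,q,p+h,q+h\in[-t,t]\big\}.
\]
For $\delta\in(0,1]$, define
\begin{equation}\label{eq:gamma}
\Gamma_{n,R}(\delta)=\sup_{R/\sqrt n\,\le\, t\,\le\, R}\ \frac Rt\Big(\delta|\sigma(t)|+\omega(t,\delta R)\Big).
\end{equation}
Our main result says that $b\,\Gamma_{n,R}(\delta)$ is the accuracy attainable with about $\delta^{-2}$ samples.

\begin{theorem}\label{thm:main}
Let $\sigma$ be any activation, let $b,B,b_x>0$, $n\ge1$ and $\delta\in(0,1]$, and put $R=Bb_x$.
\begin{enumerate}
\item[(a)] If $m\ge\delta^{-2}\log(em)$, then $\Rcal_m(\Hcal^\sigma_{b,B,n,d})\le c\,b\,\Gamma_{n,R}(\delta)$ for every $d$.
\item[(b)] If $m\le\delta^{-2}$ and $d\ge2m+1$, then $\Hcal^\sigma_{b,5B,n,d}$ shatters $m$ points with margin $\frac1{12}\,b\,\Gamma_{n,R}(\delta)$.
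\end{enumerate}
\end{theorem}

The constants do not depend on $\sigma$, and the logarithm does not involve the width.

To see where Eq.~(\ref{eq:gamma}) comes from, note that $W\bx$ can have $k=R^2/t^2$ coordinates of size $t$, provided that $k\le n$. A change of spectral norm $\Ocal(B)$ in $W$ can move each of these coordinates by about $\min\{t,\delta R\}$, separately for each of $\delta^{-2}$ inputs, if the displacements are spread over about $k$ orthogonal directions. Taking these directions orthogonal to $\bu$ cancels the linear part of $\sigma$, and changes the output by about $b\sqrt k\,\omega(t,\delta R)$. The term $\delta|\sigma(t)|$ corresponds to $k$ identical neurons.

Part (a) shows that no network does much better than these two constructions. Its proof linearizes each neuron at a scale determined by its output weight $u_j$. The neurons with small $|u_j|$, however numerous, then add up to a linear predictor and a small error. The remaining neurons share the budget $\sum_j(\bw_j^\top\bx)^2\le R^2$, where $\bw_j$ is the $j$-th row of $W$, and each is charged only for its own part of this budget.

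\begin{example}
For the ReLU, $\omega(t,\eta)=\min\{t,\eta\}$, so $\Gamma_{n,R}(\delta)=\delta R+R\min\{1,\delta\sqrt n\}$. More generally, if $|\sigma(h)+\sigma(-h)|\ge\alpha h$ on $(0,1)$, then $\Gamma_{n,R}(m^{-1/2})\ge\alpha R\sqrt{n/m}$ for $m>\max\{n,R^2\}$. Thus part (b) recovers the $\Omega(\alpha^2n(bR/\epsilon)^2)$ lower bound of \citet[Theorem 1]{vss}.
\end{example}

\begin{example}
Let $\sigma(z)=|z|^{1+\alpha}$ with $0<\alpha<1$. Then $\omega(t,\eta)=\Theta(t^\alpha\min\{t,\eta\})$, so $\Gamma_{n,R}(\delta)=\Theta(R^{1+\alpha}\min\{\delta n^{(1-\alpha)/2},\delta^\alpha\})$. When $Q=bR^{1+\alpha}/\epsilon$ exceeds a constant, the sample complexity is
\[
\tilde\Theta\big(\min\{n^{1-\alpha}Q^2,\ Q^{2/\alpha}\}\big).
\]
Hence every power of $1/\epsilon$ above $2$ occurs as an optimal width-independent rate.
\end{example}

\subsection{When Spectral Norm Control Suffices}

Call $\sigma$ \emph{asymptotically linear at $0$} if
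\begin{equation}\label{eq:al}
\limsup_{t\downarrow0}\frac{|\sigma(t)|}{t}<\infty
\qquad\text{and}\qquad
\beta(t):=\frac1t\sup_{|z|\le t}\Big|\sigma(z)-\frac{\sigma(t)}{t}z\Big|\to0\ \text{ as }t\downarrow0.
\end{equation}

\begin{corollary}\label{cor:iff}
For any activation $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(i)] For all $b,B,b_x>0$, we have $\sup_{n,d}\Rcal_m(\Hcal^\sigma_{b,B,n,d})\to0$ as $m\to\infty$.
\item[(ii)] For all $b,B,b_x,\epsilon>0$, the fat-shattering dimension of $\Hcal^\sigma_{b,B,n,d}$ at scale $\epsilon$ is bounded uniformly in $n,d$.
\item[(iii)] $\sigma$ is continuous, and asymptotically linear at $0$.
\end{enumerate}
\end{corollary}

If $\sigma$ is continuous with finite one-sided derivatives at $0$, then (iii) says exactly that these derivatives agree. For example, $\max\{z-1,0\}$ has width-independent sample complexity, although the ReLU does not.

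\begin{remark}[Differentiability at $0$ is not necessary]
Let $\sigma(z)=zg(|z|)$ with $g(s)=\sin\log\log(e+1/s)$. This function is Lipschitz and has no derivative at $0$. However, $|sg'(s)|\le1/\log(e+1/s)$, which gives $\beta(t)\le1/\log(e+1/t)$, so (iii) holds. Such examples are the reason our proof uses different slopes for different neurons.
\end{remark}

\section{Smooth Activations Have Polynomial Sample Complexity}\label{sec:smooth}

Suppose that $\sigma$ is locally Lipschitz and that, for some $a\in\reals$ and $\mu>0$,
\begin{equation}\label{eq:smooth}
|\sigma'(z)-a|\le\mu|z|\quad\text{for almost every }z.
\end{equation}
This holds whenever $\sigma'$ is $\mu$-Lipschitz. Integrating gives $|\sigma(t)|\le|a|t+\mu t^2/2$ and $\omega(t,\eta)\le2\mu t\eta$, so $\Gamma_{n,R}(\delta)\le\delta R(|a|+3\mu R)$. Taking $\delta^2=\log(em)/m$ in Thm.~\ref{thm:main} proves the following.

\begin{corollary}\label{cor:smooth}
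If Eq.~(\ref{eq:smooth}) holds on $[-R,R]$, then for all $n,d,m$,
\[
\Rcal_m(\Hcal^\sigma_{b,B,n,d})\le c\,bR\,(|a|+\mu R)\sqrt{\frac{\log(em)}{m}}.
\]
\end{corollary}

For $\sigma(z)=\mathrm{erf}(rz)$ and large $rR$, this gives $\tilde\Ocal(b^2(rR)^4/\epsilon^2)$ samples, compared with $b^2\exp(\Theta(r^2R^2))/\epsilon^2$ in \citet{vss}. Their bound has no logarithm, so where it applies it remains better by that factor as $\epsilon\to0$ with everything else fixed.

\begin{example}
Fix a non-linear activation such that $\sigma$ and $\sigma'$ are Lipschitz, for instance $\tanh$, GELU, SiLU or the centered softplus, and let constants depend on $\sigma$. Then $\omega(t,\eta)=\Ocal(\eta\min\{1,t\})$. Since $\sigma'$ is continuous and non-constant, there is also a $t_0$ with $\omega(t_0,\eta)=\Omega(\eta)$ for $\eta\le1$. Taking $t=\max\{t_0,R/\sqrt n\}$ for the lower bound, we get $\Gamma_{n,R}(\delta)=\Theta(\delta R\min\{\sqrt n,R\})$ for large $R$ and $\delta\le1/R$. So for large $R$ and small $\epsilon/b$, the sample complexity is
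\[
\tilde\Theta\left(\frac{b^2R^2}{\epsilon^2}\min\{n,R^2\}\right).
\]
It grows with the width just as for the ReLU until $n\approx R^2$, and then stops growing.
\end{example}

\subsection{Tight Bounds at Higher Depths}

Let $\Ncal_L$ be the class of networks
\[
\bx\mapsto\bu^\top\sigma(W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\bx))),\qquad\norm{\bu}\le b,\quad\norm{W_\ell}\le B_\ell,
\]
with arbitrary widths, and put $R_\ell=b_xB_1\cdots B_\ell$. We take $\sigma$ to be $1$-Lipschitz, since a constant factor in $\sigma$ can be moved into the next layer.

\begin{theorem}\label{thm:deep}
Let $\sigma$ be a $1$-Lipschitz activation and let $L\ge1$.
\begin{enumerate}
\item[(a)] If $\sigma$ satisfies Eq.~(\ref{eq:smooth}), then for all $d,m$,
\[
\Rcal_m(\Ncal_L)\le\frac{bR_L}{\sqrt m}\prod_{\ell=1}^L\Big(1+c\mu R_\ell\log^{3/2}(em)\Big).
\]
\item[(b)] If $\sigma$ is not linear, there are $c_1,C_1>0$, depending only on $\sigma$ and $L$, with the following property. If $\min_{\ell\in[L]}R_\ell\ge C_1$, $\epsilon\le c_1bR_L$ and $d$ is large enough, then $\Ncal_L$ shatters at least $c_1(bR_L/\epsilon)^2\prod_{\ell=1}^LR_\ell^2$ points with margin $\epsilon$.
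\end{enumerate}
\end{theorem}

For fixed depth and a fixed smooth non-linear activation, the two parts match up to logarithmic factors. When $b_x=1$ and all $B_\ell$ equal a large $B$, they give $\tilde\Theta(b^2B^{L(L+3)}/\epsilon^2)$. In particular, the exponent of $B$ must be quadratic in the depth. Intuitively, layer $\ell$ can drive about $R_\ell^2$ neurons into their non-linear range. This lets it merge about $R_\ell^2$ orthogonal channels into one while losing only a constant factor in amplitude, and these gains multiply across layers.

\section{Frobenius Norm Control Needs No Logarithmic Factors}\label{sec:frob}

For activations that fail Corollary~\ref{cor:iff}, a stronger constraint is needed. \citet[Theorem 2]{vss} showed that for $\lambda$-Lipschitz activations and $\norm{W}_F\le B$, it suffices to have $m\ge c(\lambda bBb_x/\epsilon)^2(1+\log^3m)$. The last factor can be dropped.

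\begin{theorem}\label{thm:frob}
If $\sigma$ is a $\lambda$-Lipschitz activation, then $\Rcal_m(\Fcal^\sigma_{b,B,n,d})\le c\lambda bBb_x/\sqrt m$ for all $n,d,m$.
\end{theorem}

The case $\sigma(z)=\lambda z$ shows that this is optimal. We keep their reduction to a single neuron with an arbitrary Lipschitz activation. We then replace the entropy estimate of \citet{grs} by generic chaining over the activation and the weights together, in the spirit of \citet{maurer}.

\section{Conclusions and Open Questions}\label{sec:conc}

Under spectral norm control, the sample complexity of one-hidden-layer networks is governed by the second differences of the activation. For continuous activations, the behavior at the origin decides whether the width matters, and analyticity plays no role.

Several questions remain. We do not know whether the logarithm in Thm.~\ref{thm:main}(a) is ever necessary. It enters only through Lemma~\ref{lem:local}. Our lower bounds use an input dimension proportional to the number of points, so they do not settle the case of fixed $d$. Finally, at higher depths we have tight bounds only under Eq.~(\ref{eq:smooth}) and for unrestricted widths, with logarithmic factors that grow with $L$. It would be interesting to find an analogue of Eq.~(\ref{eq:gamma}) for deep networks with arbitrary activations and prescribed widths.

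\appendix
\section{Proofs}\label{app}

\subsection{Proof of Thm.~\ref{thm:main}(a)}

Dividing $\bu,W,\bx$ by $b,B,b_x$ and replacing $\sigma$ by $z\mapsto\sigma(Rz)$, we may assume $b=B=b_x=1$. This does not change the value in Eq.~(\ref{eq:gamma}). Write $\Gamma=\Gamma_{n,1}(\delta)$ and $\tau=n^{-1/2}$, so that
\begin{equation}\label{eq:hyp}
\omega(t,\delta)\le\Gamma t\quad\text{and}\quad|\sigma(t)|\le\Gamma t/\delta\qquad\text{for all }t\in[\tau,1].
\end{equation}
We need three lemmas. The first is an elementary case of the inequality of \citet{whit}.

\begin{lemma}\label{lem:chord}
On a closed interval $I\subseteq[-t,t]$ of length at most $2\eta$, an activation differs by at most $\omega(t,\eta)$ from the affine function that agrees with it at the endpoints.
\end{lemma}
\begin{proof}
Let $g$ be the difference, and let $M=\sup_I|g|<\infty$. For $z\in I$, let $h\le\eta$ be its distance to the nearer endpoint. Then $|g(z+h)-2g(z)+g(z-h)|\le\omega(t,\eta)$, and one of $g(z\pm h)$ is zero. Hence $2|g(z)|\le M+\omega(t,\eta)$. Take the supremum over $z$.
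\end{proof}

The second lemma splits a network into a linear part, a few regularized neurons, and a small error.

\begin{lemma}\label{lem:split}
Let $\kappa=\delta+\tau$. There is a Lipschitz function $\rho$ on $[-1,1]$, with $\rho(0)=0$ and $|\rho'(z)|\le\frac{2\Gamma}{\delta}(|z|+\kappa)$ almost everywhere, such that the following holds. For every $\bu\in\reals^n$ with $\norm{\bu}\le1$, there are a set $H\subseteq[n]$ with $|H|\kappa^2\le8$ and numbers $a_j$ with $|a_j|\le10\Gamma/\delta$, such that
\[
\Big|\bu^\top\sigma(\bz)-\sum_{j=1}^nu_ja_jz_j-\sum_{j\in H}u_j\rho(z_j)\Big|\le14\Gamma\qquad\text{whenever }\norm{\bz}\le1.
\]
\end{lemma}
\begin{proof}
Let $h\le\delta$ be the reciprocal of a positive integer. Let $\sigma_h$ be the piecewise linear interpolant of $\sigma$ on $h\mathbb Z\cap[-1,1]$, and put $a(h)=\sigma(h)/h$ and $\rho_h(z)=\sigma_h(z)-a(h)z$. Given $z\in[-1,1]$, let $t=\min\{1,|z|+h+\tau\}\in[\tau,1]$. Both $[0,h]$ and the grid cell containing $z$ lie in $[-t,t]$. By Lemma~\ref{lem:chord}, the definition of $\omega$ and Eq.~(\ref{eq:hyp}),
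\begin{equation}\label{eq:interp}
|\sigma(z)-\sigma_h(z)|\le\Gamma(|z|+h+\tau),\qquad|\rho_h'(z)|\le\frac\Gamma h(|z|+h+\tau),
\end{equation}
where the second inequality holds off the grid. Integrating it from $0$ and adding the first gives
\begin{equation}\label{eq:lin}
|\sigma(z)-a(h)z|\le\Gamma(|z|+h+\tau)(1+|z|/h).
\end{equation}

Put $t_j=\max\{|u_j|,\tau\}$, so that $\sum_jt_j^2\le2$, and let $H=\{j:t_j\ge\delta\}$. For $j\in H$ we have $\kappa\le2t_j$, hence $|H|\kappa^2\le8$. Let $h_j$ be the largest reciprocal of an integer not exceeding $\min\{t_j,\delta\}$. It is at least half of this minimum. Set $a_j=a(h_j)$. For $j\in H$ we have $h_j=h_*:=1/\lceil1/\delta\rceil$, and we take $\rho=\rho_{h_*}$. This function does not depend on $\bu$, and Eq.~(\ref{eq:interp}) gives the bound on its derivative.

By Eq.~(\ref{eq:interp}), an index $j\in H$ contributes at most $\Gamma t_j(|z_j|+2t_j)$ to the error. By Eq.~(\ref{eq:lin}) and $t_j/2\le h_j\le t_j$, an index $j\notin H$ contributes at most $\Gamma(|z_j|+2t_j)(t_j+2|z_j|)$. Both expressions are at most $\frac92\Gamma(z_j^2+t_j^2)$, so the total is at most $14\Gamma$.

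To bound $a_j$, let $s=\max\{h_j,\tau\}\in[\tau,1]$. Then $s/h_j\le2/\delta$: for $j\in H$ because $h_j\ge\delta/2$, and for $j\notin H$ because $s\le t_j\le2h_j$. Eqs.~(\ref{eq:hyp}) and (\ref{eq:lin}) at the point $s$ give
\[
|a_j|\le|\sigma(s)|/s+3\Gamma(1+s/h_j)\le10\Gamma/\delta.\qedhere
\]
\end{proof}

The third lemma bounds the correlation of a neuron with the signs in terms of its size on the sample. Part (ii) is used only for Thm.~\ref{thm:deep}.

\begin{lemma}\label{lem:local}
Let $\kappa\ge m^{-1/2}$, and let $\rho$ be Lipschitz on $[-1,1]$, with $\rho(0)=0$ and $|\rho'(z)|\le|z|+\kappa$ almost everywhere. For a non-empty $T\subseteq[-1,1]^m$, put
\[
Z=\sup_{\bz\in T}\frac{|\sum_{i=1}^m\xi_i\rho(z_i)|}{\norm{\bz}+\kappa\sqrt m}.
\]
\begin{enumerate}
\item[(i)] If $T=\{(\bw^\top\bx_i)_{i\le m}:\norm{\bw}\le1\}$ with all $\norm{\bx_i}\le1$, then $\E Z\le c\sqrt{\log(em)}$.
\item[(ii)] We have $\E Z\le cA\log^{3/2}(em)$ whenever $A\ge1$ satisfies
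\begin{equation}\label{eq:A}
\E\sup_{\bz\in T}\Big|\sum_{i\in I}\xi_iz_i\Big|\le A\sqrt{|I|}\qquad\text{for all }I\subseteq[m].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), Eq.~(\ref{eq:A}) holds with $A=1$, since $\E\norm{\sum_{i\in I}\xi_i\bx_i}\le\sqrt{|I|}$. Put $\theta_\ell=2^{-\ell}$, and let $J$ be the least non-negative integer with $\theta_J\le\kappa$. Then $J\le c\log(em)$, and $\kappa<2\theta_\ell$ for $\ell\in[J]$. Call $I\subseteq[m]$ an \emph{$\ell$-support} of $\bz$ if
\[
\{i:|z_i|>\theta_\ell\}\subseteq I\subseteq\{i:|z_i|>\theta_\ell/2\}.
\]
Any $\hat\bz$ with $\norm{\hat\bz-\bz}_\infty\le\theta_\ell/4$ determines an $\ell$-support of $\bz$, namely $\{i:|\hat z_i|>3\theta_\ell/4\}$.

\emph{Step 1: reduction to encoding supports.} Suppose that for each $\ell\in[J]$ we have deterministic weights $\pi_\ell(I)\ge0$ with $\sum_{I\subseteq[m]}\pi_\ell(I)\le1$, and that every $\bz\in T$ has $\ell$-supports $I_\ell$ with
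\begin{equation}\label{eq:K}
\sum_{\ell=1}^J\theta_\ell^2\log\frac1{\pi_\ell(I_\ell)}\le K.
\end{equation}
We claim that then
\begin{equation}\label{eq:Z}
\E Z\le c\big(A\sqrt{J+1}+\sqrt K\big).
\end{equation}

Write $\rho=\rho_0+\sum_{\ell=1}^J\rho_\ell$, where each summand vanishes at $0$, and
\[
\rho_0'(z)=\rho'(z)\,1\{|z|\le\theta_J\},\qquad\rho_\ell'(z)=\rho'(z)\,1\{\theta_\ell<|z|\le2\theta_\ell\}.
\]
The function $\rho_0$ is $2\kappa$-Lipschitz. For $\ell\ge1$, the function $\rho_\ell$ is $4\theta_\ell$-Lipschitz, is bounded by $4\theta_\ell^2$, and vanishes on $[-\theta_\ell,\theta_\ell]$.

The contraction inequality \citep[Theorem 4.12]{lt} states that $\E\sup_{\bz}|\sum_i\xi_i\phi(z_i)|\le2\lambda\,\E\sup_{\bz}|\sum_i\xi_iz_i|$ for any $\lambda$-Lipschitz $\phi$ with $\phi(0)=0$. Therefore $\rho_0$ contributes at most $4A$ to $\E Z$. Likewise, the variables
\[
Y_{\ell,I}=\sup_{\bz\in T}\Big|\sum_{i\in I}\xi_i\rho_\ell(z_i)\Big|
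\]
satisfy $\E Y_{\ell,I}\le8A\theta_\ell\sqrt{|I|}$. Flipping one sign in $I$ changes $Y_{\ell,I}$ by at most $8\theta_\ell^2$. By the bounded differences inequality, $Y_{\ell,I}$ exceeds its mean by more than $\theta_\ell^2\sqrt{32|I|s}$ with probability at most $e^{-s}$. Let $\zeta\ge0$ be the least number such that
\[
Y_{\ell,I}\le\theta_\ell\sqrt{|I|}\left(8A+\theta_\ell\sqrt{32\Big(\log\frac{2^\ell}{\pi_\ell(I)}+\zeta\Big)}\right)
\]
for all $\ell\in[J]$ and all $I$ with $\pi_\ell(I)>0$. A union bound gives $\Pr(\zeta>s)\le\sum_{\ell,I}2^{-\ell}\pi_\ell(I)e^{-s}\le e^{-s}$, so $\E\zeta\le1$.

Now fix $\bz\in T$ and its supports $I_\ell$. We have $|\sum_{i=1}^m\xi_i\rho_\ell(z_i)|\le Y_{\ell,I_\ell}$, because the terms outside $I_\ell$ vanish. Moreover,
\[
\sum_{\ell=1}^J\theta_\ell^2|I_\ell|\le\sum_{i=1}^m\ \sum_{\ell:\,\theta_\ell<2|z_i|}\theta_\ell^2\le\frac{16}3\norm{\bz}^2.
\]
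By Cauchy--Schwarz and Eq.~(\ref{eq:K}),
\[
\sum_{\ell=1}^JY_{\ell,I_\ell}\le\frac4{\sqrt3}\norm{\bz}\Big(8A\sqrt J+\sqrt{32(K+1+\zeta)}\Big).
\]
Dividing by $\norm{\bz}+\kappa\sqrt m$, and taking the supremum and then the expectation, proves Eq.~(\ref{eq:Z}).

\emph{Step 2: proof of (i).} Given $\bw$, start from $\bv=\mathbf 0$ and run stages $\ell=1,\ldots,J$, without resetting $\bv$. In stage $\ell$, as long as some $i$ has $|(\bw-\bv)^\top\bx_i|>\theta_\ell/4$, add $\mathrm{sign}((\bw-\bv)^\top\bx_i)\,\theta_\ell\bx_i/4$ to $\bv$. Each update decreases $\norm{\bw-\bv}^2$ by at least $\theta_\ell^2/16$. So if stage $\ell$ makes $N_\ell$ updates, then
\[
\sum_{\ell=1}^J\theta_\ell^2N_\ell\le16.
\]
The run up to the end of stage $\ell$ is described by a word of length $\ell+N_1+\cdots+N_\ell$ over $2m+1$ letters: one letter for each signed index, and one for the end of a stage. This word determines $\bv$, and hence an $\ell$-support $I_\ell$ of $(\bw^\top\bx_i)_i$.

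Give a word of length $s\ge1$ the weight $(4m+2)^{-s}$. These weights sum to $1$. Let $\pi_\ell(I)$ be the total weight of the words that can occur at the end of stage $\ell$ and produce $I$. The left side of Eq.~(\ref{eq:K}) is at most
\[
\log(4m+2)\sum_{\ell=1}^J\theta_\ell^2(\ell+N_1+\cdots+N_\ell)\le\log(4m+2)\Big(\frac49+\frac43\cdot16\Big).
\]
So we may take $K=22\log(4m+2)$, and Eq.~(\ref{eq:Z}) gives (i).

\emph{Step 3: proof of (ii).} We use the following covering bound of \citet{alon}; see also \citet[Theorem 12.8]{ab}. For $\gamma\in(0,1]$, a set $T\subseteq[-1,1]^m$ has an $\ell_\infty$ cover of radius $\gamma$ and log-cardinality at most $c(1+D)\log^2(em/\gamma)$. Here $D$ is the largest number of coordinates that $T$ shatters with margin $\gamma/4$, allowing a separate threshold for each coordinate.

Applying Eq.~(\ref{eq:A}) to such a set of coordinates gives $\gamma D/4\le A\sqrt D$, so $D\le16A^2/\gamma^2$. For $\ell\in[J]$, take $\gamma=\theta_\ell/4\ge1/(8\sqrt m)$. We obtain a cover $V_\ell$ with $\theta_\ell^2\log|V_\ell|\le cA^2\log^2(em)$. Let $\pi_\ell$ be uniform on the sets $\{i:|\hat z_i|>3\theta_\ell/4\}$ with $\hat\bz\in V_\ell$. Then Eq.~(\ref{eq:K}) holds with $K=cJA^2\log^2(em)$, and Eq.~(\ref{eq:Z}) gives (ii).
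\end{proof}

We can now prove the upper bound. If $\Gamma=0$, every network vanishes by Lemma~\ref{lem:split}, so assume $\Gamma>0$. Fix the inputs, and take $\rho,\kappa$ from Lemma~\ref{lem:split}. Since $\kappa\ge\delta\ge m^{-1/2}$, Lemma~\ref{lem:local}(i) applies to $\frac{\delta}{2\Gamma}\rho$. Let $Z$ be the resulting random variable.

Consider any $\bu,W$, and put $\bz^j=(\bw_j^\top\bx_i)_{i\le m}$. Every row of $W$ has norm at most $1$, and $\sum_j\norm{\bz^j}^2=\sum_i\norm{W\bx_i}^2\le m$. By Cauchy--Schwarz and $|H|\kappa^2\le8$,
\[
\sum_{i=1}^m\xi_i\sum_{j\in H}u_j\rho(\bw_j^\top\bx_i)\le\frac{2\Gamma}\delta Z\sum_{j\in H}|u_j|\big(\norm{\bz^j}+\kappa\sqrt m\big)\le\frac{8\Gamma}\delta Z\sqrt m.
\]
The linear part of the network has weight vector $W^\top(u_ja_j)_{j\le n}$, whose norm is at most $10\Gamma/\delta$. Thus, simultaneously for all $\bu,W$,
\[
\sum_{i=1}^m\xi_i\bu^\top\sigma(W\bx_i)\le14\Gamma m+\frac{10\Gamma}\delta\Big\|\sum_{i=1}^m\xi_i\bx_i\Big\|+\frac{8\Gamma}\delta Z\sqrt m.
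\]
Taking expectations gives $\Rcal_m\le14\Gamma+c\,\Gamma\sqrt{\log(em)/(\delta^2m)}\le c\,\Gamma$. \qed

\subsection{Proof of Thm.~\ref{thm:main}(b)}

Fix $t\in[R/\sqrt n,R]$, and let $k$ be the power of two with $k\le R^2/t^2<2k$. Then $k\le n$. We use $k$ neurons with $\bu=b\one/\sqrt k$, and set all other weights to zero. In both constructions below, the output on $\bx_i$ is a function of $y_i$ alone, the same for every $i$. The points are therefore shattered with margin equal to half the distance between the two output values (replacing $\by$ by $\one-\by$ if needed). Let $\be_0,\be_1,\ldots,\be_m,\be_1',\ldots,\be_m'$ be orthonormal.

\emph{Identical neurons.} Suppose $|p|\le t$ and $kmh^2\le R^2$. Take
\[
\bx_i=\frac{b_x}{\sqrt2}(\be_0+\be_i),\qquad W=\frac{\sqrt2}{b_x}\,\one\Big(p\be_0+h\sum_{i=1}^my_i\be_i\Big)^\top.
\]
Then $\norm{W}^2\le2k(p^2+mh^2)/b_x^2\le4B^2$, and the output on $\bx_i$ is $b\sqrt k\,\sigma(p+hy_i)$. The margin is $\frac12b\sqrt k\,|\sigma(p+h)-\sigma(p)|$.

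Divide $[0,t]$ into $\lceil1/\delta\rceil\le2/\delta$ equal intervals. Their length $h\le\delta t$ satisfies $kmh^2\le R^2$, and across one of them $\sigma$ changes by at least $\delta|\sigma(t)|/2$. We obtain margin
\begin{equation}\label{eq:m1}
\tfrac14b\sqrt k\,\delta|\sigma(t)|.
\end{equation}

\emph{Second differences.} Let $p,q,h$ be admissible in the definition of $\omega(t,\delta R)$, and let $\Delta=\sigma(p+h)-\sigma(p)-\sigma(q+h)+\sigma(q)$. Note that $h\le2t$ and $mh^2\le R^2$. We show how to obtain margin
\begin{equation}\label{eq:m2}
\tfrac14b\sqrt k\,|\Delta|.
\end{equation}
If $k=1$, one of the two increments in $\Delta$ has absolute value at least $|\Delta|/2$, and the previous construction applies.

If $k\ge2$, let $\one,\bs_1,\ldots,\bs_{k-1}\in\{\pm1\}^k$ be the orthogonal columns of a Hadamard matrix. Put $k'=\min\{k-1,m\}$, and choose $g:[m]\to[k']$ which takes each value at most $\lceil m/(k-1)\rceil\le1+2m/k$ times. Let $p_\pm=(p\pm(q+h))/2$, so that $|p_\pm|\le t$. Take
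\[
\bx_i=\frac{b_x}{\sqrt3}(\be_0+\be_i+\be'_{g(i)}),\qquad
W=\frac{\sqrt3}{b_x}\Big(p_+\one\be_0^\top+p_-\sum_{r=1}^{k'}\bs_r{\be_r'}^\top+h\sum_{i=1}^my_i\bs_{g(i)}\be_i^\top\Big).
\]
The matrix $WW^\top$ is diagonal in the Hadamard basis, and so
\[
\norm{W}^2\le\frac{3k}{b_x^2}\Big(t^2+h^2\Big(1+\frac{2m}k\Big)\Big)\le\frac3{b_x^2}(R^2+4R^2+2R^2)<25B^2.
\]
Half of the entries of $W\bx_i=p_+\one+(p_-+hy_i)\bs_{g(i)}$ equal $p+hy_i$, and the others equal $q+h-hy_i$. The output is thus $\frac12b\sqrt k\,(\sigma(p+hy_i)+\sigma(q+h-hy_i))$, which gives Eq.~(\ref{eq:m2}).

Finally, $\sqrt k\ge R/(\sqrt2\,t)$. Taking the better of Eqs.~(\ref{eq:m1}) and (\ref{eq:m2}) and optimizing over $t,p,q,h$, we obtain every margin smaller than $b\,\Gamma_{n,R}(\delta)/(8\sqrt2)$. This suffices, because $8\sqrt2<12$ and the claim is trivial when $\Gamma_{n,R}(\delta)=0$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

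Let $\Gamma^*_R(\delta)=\sup_n\Gamma_{n,R}(\delta)$, which is the supremum in Eq.~(\ref{eq:gamma}) taken over all $t\in(0,R]$. It is non-decreasing in $\delta$. Consider the condition
\begin{equation}\label{eq:star}
\lim_{\delta\downarrow0}\Gamma^*_R(\delta)=0\qquad\text{for every }R>0.
\end{equation}
By Thm.~\ref{thm:main}(a), this implies (i), which in turn implies (ii). If it fails, there are $R,\gamma>0$ such that for every $\delta$, some $n$ has $\Gamma_{n,R}(\delta)\ge\gamma$. Then Thm.~\ref{thm:main}(b) contradicts (ii). It remains to show that Eq.~(\ref{eq:star}) is equivalent to (iii).

Assume (iii). Then $|\sigma(t)|/t$ is bounded on $(0,R]$, so the first term in Eq.~(\ref{eq:gamma}) tends to zero with $\delta$, uniformly in $t$. Subtracting a linear function does not change $\omega$, so $\omega(t,\delta R)/t\le4\beta(t)$. This is as small as we wish for all $t\le t_0$, if $t_0$ is small enough. For $t\in[t_0,R]$ we have $\omega(t,\delta R)/t\le\omega(R,\delta R)/t_0$, which tends to zero by uniform continuity. This proves Eq.~(\ref{eq:star}).

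Conversely, assume Eq.~(\ref{eq:star}). Since $\Gamma^*_R(\delta)$ is finite for some $\delta$, the ratio $|\sigma(t)|/t$ is bounded on $(0,R]$. By Lemma~\ref{lem:chord}, on $[-R,R]$ the function $\sigma$ is within $\omega(R,\delta R)\le\Gamma^*_R(\delta)$ of a piecewise linear interpolant with mesh at most $\delta R$. It is thus a uniform limit of continuous functions on every $[-R,R]$, and hence continuous.

For $t\le\delta R$, let $g$ be the affine function that agrees with $\sigma$ at $\pm t$. By Lemma~\ref{lem:chord}, $|\sigma-g|\le\omega(t,\delta R)$ on $[-t,t]$, and in particular $|g(0)|\le\omega(t,\delta R)$. Since $g(z)-z\sigma(t)/t=g(0)(1-z/t)$, we get $\beta(t)\le3\omega(t,\delta R)/t\le3\Gamma^*_R(\delta)/R$. Hence $\beta(t)\to0$. \qed

\subsection{Proof of Thm.~\ref{thm:deep}(a)}

Assume $b=1$. Let $\Ncal_0$ be the class of linear predictors of norm at most $1$, and put $R_0=b_x$ and $A_\ell=\prod_{j=1}^\ell(1+c_0\mu R_j\log^{3/2}(em))$, for a large universal constant $c_0$. We show by induction on $\ell$ that for every $m$ and every sample,
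\begin{equation}\label{eq:ind}
\E\sup_{f\in\Ncal_\ell}\Big|\sum_{i=1}^m\xi_if(\bx_i)\Big|\le R_\ell A_\ell\sqrt m.
\end{equation}
The case $\ell=0$ is the usual bound for linear predictors. For $\ell\ge1$, let
\[
T=\{(f(\bx_i)/R_{\ell-1})_{i\le m}:f\in\Ncal_{\ell-1}\}.
\]
Since $|\sigma(z)|\le|z|$, we have $T\subseteq[-1,1]^m$. The quantity $A_{\ell-1}$ is non-decreasing in $m$, so the induction hypothesis applied to subsamples gives Eq.~(\ref{eq:A}) with $A=A_{\ell-1}$.

Every $f\in\Ncal_\ell$ has the form $f(\bx)=\bu^\top\sigma(R_\ell\bz(\bx))$, where $\norm{\bz(\bx)}\le1$, and $(\bv^\top\bz(\bx_i))_{i\le m}\in T$ whenever $\norm{\bv}\le1$. Write $\sigma(R_\ell s)=aR_\ell s+\mu R_\ell^2\rho(s)$. By Eq.~(\ref{eq:smooth}) we have $|\rho'(s)|\le|s|$ and $|\rho(s)|\le s^2/2$, and also $|a|\le1$ since $\sigma$ is $1$-Lipschitz. The linear term therefore contributes at most $R_\ell A_{\ell-1}\sqrt m$ to Eq.~(\ref{eq:ind}).

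Let $Z$ be as in Lemma~\ref{lem:local} with $\kappa=m^{-1/2}$, and let $H=\{j:|u_j|\ge m^{-1/2}\}$, so that $|H|\le m$. The vectors $\bz^j=(z_j(\bx_i))_{i\le m}$ belong to $T$, and $\sum_j\norm{\bz^j}^2\le m$. Hence
\[
\Big|\sum_{i=1}^m\xi_i\sum_ju_j\rho(z_j(\bx_i))\Big|\le Z\sum_{j\in H}|u_j|(\norm{\bz^j}+1)+\frac1{2\sqrt m}\sum_{j\notin H}\norm{\bz^j}^2\le\Big(2Z+\frac12\Big)\sqrt m.
\]
So the left side of Eq.~(\ref{eq:ind}) is at most $R_\ell\sqrt m\,(A_{\ell-1}+\mu R_\ell(2\E Z+\frac12))$. By Lemma~\ref{lem:local}(ii), $2\E Z+\frac12\le c_0A_{\ell-1}\log^{3/2}(em)$, which completes the induction. \qed

\subsection{Proof of Thm.~\ref{thm:deep}(b)}

In this proof, the constants in $\Theta(\cdot)$ may depend on $\sigma$ and $L$.

\emph{A scalar map.} There are $\alpha_0,\alpha_1,\alpha_2$ with sum zero such that $\phi(t)=\frac13\sum_{r=0}^2\sigma(\alpha_rt)$ is not identically zero for $t>0$. Otherwise $\sigma(p)+\sigma(q)+\sigma(-p-q)=0$ for all $p,q$, so $\sigma$ would be odd and additive, and hence linear by continuity. Rescale so that $\frac13\sum_r\alpha_r^2=1$. The function $\phi$ is Lipschitz, and $\phi^2$ is non-constant on $[0,\infty)$. So there is a point of differentiability $t_0>0$ with $\phi(t_0)\phi'(t_0)\ne0$. Define $\psi(\eta)=\phi(t_0(1+\eta))/\phi(t_0)-1$. Then for some $\lambda\ge1$ and $\eta_0>0$,
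\begin{equation}\label{eq:psi}
|\eta|/\lambda\le|\psi(\eta)|\le\lambda|\eta|\qquad\text{whenever }|\eta|\le\eta_0.
\end{equation}

\emph{A matrix that merges channels.} For $k=3^q$ with $q\ge1$, define a $k\times\frac{k-1}2$ matrix $S$ by $S_{j,v}=\alpha_{\langle j,v\rangle}$. Here $j$ ranges over $\mathbb F_3^q$, and $v$ ranges over one non-zero representative of each one-dimensional subspace. For uniformly random $j$, the values $\langle j,v\rangle\in\mathbb F_3$ are uniform and pairwise independent. Therefore
\begin{equation}\label{eq:S}
S^\top S=kI\qquad\text{and}\qquad k^{-1/2}\one^\top\sigma(tS\be_v)=\sqrt k\,\phi(t)\quad\text{for all }v,t.
\end{equation}
Put $r_0=b_x/2$. Recursively, let $k_\ell$ be the largest power of $3$ with $t_0\sqrt{k_\ell}\le B_\ell|r_{\ell-1}|$, and put $r_\ell=\sqrt{k_\ell}\,\phi(t_0)$. If $C_1$ is large enough, induction shows that $k_\ell\ge3$, and that both $\sqrt{k_\ell}$ and $|r_\ell|$ are $\Theta(R_\ell)$. Let $S_\ell$ be the matrix above for $k=k_\ell$.

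\emph{The network.} Index the points by pairs $(v,i)$, where $i\in[M]$, $v=(v_1,\ldots,v_L)$, and $v_\ell$ is a column index of $S_\ell$. With $\be_v=\be_{v_1}\otimes\cdots\otimes\be_{v_L}$, take $\bx_{v,i}=\frac{b_x}{\sqrt2}\be_v\otimes(\be_0+\be_i)$. Given labels $y_{v,i}\in\{0,1\}$, define $P_0$ by
\[
P_0(\be_v\otimes\be_0)=\frac{\be_v}{\sqrt2},\qquad P_0(\be_v\otimes\be_i)=\frac{y_{v,i}\be_v}{\sqrt{2M}}.
\]
Its rows have disjoint supports and norm at most $1$, so $\norm{P_0}\le1$. Also $P_0\bx_{v,i}=r_0(1+y_{v,i}/\sqrt M)\be_v$. For $\ell\in[L]$, let
\[
U_\ell=\frac{t_0}{r_{\ell-1}}S_\ell\otimes I,\qquad P_\ell=k_\ell^{-1/2}\one^\top\otimes I,
\]
where the identities act on the factors $\ell+1,\ldots,L$. Then $\norm{U_\ell}\le B_\ell$ and $\norm{P_\ell}=1$. So $W_\ell=U_\ell P_{\ell-1}$ and $\bu=bP_L^\top$ define a network in $\Ncal_L$. By Eq.~(\ref{eq:S}) and $\sigma(0)=0$, the map $\bz\mapsto P_\ell\sigma(U_\ell\bz)$ sends
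\[
r_{\ell-1}(1+\eta)\,\be_{v_\ell}\otimes\cdots\otimes\be_{v_L}\quad\text{to}\quad r_\ell(1+\psi(\eta))\,\be_{v_{\ell+1}}\otimes\cdots\otimes\be_{v_L}.
\]
The output on $\bx_{v,i}$ is thus $br_L(1+\psi^{\circ L}(y_{v,i}/\sqrt M))$, where $\psi^{\circ L}$ is the $L$-fold iterate.

Choose $M=\lfloor(b|r_L|\lambda^{-L}/(2\epsilon))^2\rfloor$. If $c_1$ is small enough, then $M\ge1$ and $\lambda^L/\sqrt M\le\eta_0$. By Eq.~(\ref{eq:psi}), the two output values then differ by at least $b|r_L|\lambda^{-L}/\sqrt M\ge2\epsilon$. The number of shattered points is $M\prod_\ell\frac{k_\ell-1}2=\Theta((bR_L/\epsilon)^2\prod_\ell R_\ell^2)$. \qed

\subsection{Proof of Thm.~\ref{thm:frob}}

By rescaling, assume $\lambda=b_x=1$. Let $\Psi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. Fix the inputs, and put
\[
T=\{(\bw^\top\bx_i)_{i\le m}:\norm{\bw}\le1\},\qquad S=\{\psi(\bz):\psi\in\Psi,\ \bz\in T\}.
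\]
For a non-zero row $\bw_j$, the function $z\mapsto\sigma(\norm{\bw_j}z)/\norm{\bw_j}$ belongs to $\Psi$. So the vector of outputs of neuron $j$ lies in $\norm{\bw_j}S$. Since $S=-S$ and $\sum_j|u_j|\norm{\bw_j}\le bB$, it suffices to show that $\E\sup_{\bs\in S}\sum_i\xi_is_i\le c\sqrt m$.

For a bounded set $V\subseteq\reals^m$, let
\[
\gamma_2(V)=\inf\sup_{\bv\in V}\sum_{r\ge0}2^{r/2}\,\mathrm{dist}(\bv,V_r),
\]
where the distance is Euclidean, and the infimum is over subsets $V_r\subseteq V$ with $|V_0|=1$ and $|V_r|\le2^{2^r}$. The generic chaining bound and the majorizing measure theorem \citep{tal} state that
\[
\E\sup_{\bv\in V}\sum_i\xi_iv_i\le c\,\gamma_2(V)\qquad\text{and}\qquad\gamma_2(V)\le c\,\E\sup_{\bv\in V}\sum_ig_iv_i,
\]
where the $g_i$ are independent standard Gaussians. Since $\E\norm{\sum_ig_i\bx_i}\le\sqrt m$, there are admissible sets $T_r\subseteq T$ with $\sum_r2^{r/2}\mathrm{dist}(\bz,T_r)\le c\sqrt m$ for all $\bz\in T$. The class $\Psi$ has a sup-norm cover $\Psi_r\subseteq\Psi$ of radius $c2^{-r}$ and size at most $2^{2^r}$ \citep{kt}.

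Take $S_0=\{\mathbf 0\}$ and $S_{r+1}=\{\psi(\bz):\psi\in\Psi_r,\ \bz\in T_r\}$, which has at most $2^{2^{r+1}}$ elements. For every $\psi\in\Psi$ and $\bz\in T$,
\[
\mathrm{dist}(\psi(\bz),S_0)\le\sqrt m,\qquad\mathrm{dist}(\psi(\bz),S_{r+1})\le\mathrm{dist}(\bz,T_r)+c2^{-r}\sqrt m.
\]
Summing with the weights $2^{(r+1)/2}$ gives $\gamma_2(S)\le c\sqrt m$, and the chaining bound completes the proof. \qed

\end{document}
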